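# ON NO FREE LUNCH FOR NON-UNIFORM PRIORS

Claude

*Autonomous unpublished manuscript*

Abstract: Wolpert proved that under a uniform prior, all learning algorithms have the same distribution of off-training-set error. This paper extends that theorem to priors with arbitrary weights and proves a matching converse. When the input space is large compared with the training set, the weights can be placed on targets so that the conclusion holds asymptotically if and only if one explicit random variable tends to zero. With label noise, the least possible difference between algorithms is given by an asymptotically exact formula. As a consequence, with $n$ inputs and $m\le\sqrt n/2$ noise-free examples, order $2^m n$ of the $2^n$ targets are necessary and sufficient for the conclusion to hold to a fixed tolerance.

Keywords: no free lunch, off-training-set error, non-uniform priors, extended Bayesian analysis, description length.

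## 1. Introduction

In his analysis of the experiments of Schaffer (1993), Wolpert (1993, theorem 3) shows that if the prior over target functions is uniform, then the distribution of off-training-set error $E$ does not depend on the learning algorithm. This holds whether one conditions on the training set $L$ or only on its size $m$. I will call this the uniform-prior theorem. Schaffer (1994) recast it as a conservation law. Wolpert (1996) extended it to other losses and noise processes, and to uniform averages over priors.

The usual objection is to the hypothesis (Rao et al., 1995; Sterkenburg and Grünwald, 2021). A uniform prior puts nearly all its mass on incompressible functions, whereas priors favoring short descriptions permit learning (Lattimore and Hutter, 2011; Goldblum et al., 2023; Ebtekar et al., 2026). For search, the priors that make all algorithms exactly equivalent are known (Igel and Toussaint, 2004). For supervised learning, exact equivalence forces uniformity.[1] So the question is how far from uniform a prior can be while all algorithms remain nearly equivalent.

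The closest results I know concern only the mean error. Almost $(m+1)$-wise independent families (Naor and Naor, 1993) keep the mean near 1/2. The information bounds of Haussler et al. (1994) show that without noise this takes about $m$ bits of prior entropy, to leading order. Neither determines when the whole distribution of $E$ is independent of the algorithm.

This paper answers that question in terms of the prior's weights. Call $\ln(1/p)$ the description length of a target of weight $p$. Roughly, the extent to which algorithms must differ is the probability that

$$\text{description length of the target}\;<\;\text{information in the training set}\;+\;\ln n .$$

Randomly chosen targets attain this value, and no choice of targets does better. The term $\ln n$ is an effect of looking at the whole distribution of $E$.

Section 2 fixes notation. Section 3 proves the upper bound, which contains the uniform-prior theorem as a special case. Section 4 proves the converse and combines the two. Section 5 treats larger training sets and gives a single prior that works for all sampling distributions and noise functions.

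## 2. The extended Bayesian formalism

I use the setting of Wolpert (1993), with outputs written as $\pm1$. The input space $X$ has $n$ elements. Targets $f$ and hypotheses $h$ map $X$ to $\{-1,1\}$. A training set $L$ consists of $m\ge1$ pairs $(x_i,y_i)$. The $x_i$ are drawn independently from a sampling distribution $\pi$, supported on more than $m$ inputs. The label $y_i$ is $f(x_i)$, flipped independently with probability $z(x_i)$. Writing $\rho=1-2z$,

$$P(L\mid f)=Q(L)\,\Lambda(f,L),\qquad Q(L)=2^{-m}\prod_i\pi(x_i),\qquad \Lambda(f,L)=\prod_i\big(1+\rho(x_i)y_if(x_i)\big).$$

A learning algorithm is a distribution $P(h\mid L)$. It may be tailored to the prior, to $\pi$ and to $z$.[2]

Let $S$ be the set of inputs occurring in $L$, and let $T$ be its complement. The off-training-set error is

$$E=\frac1{\pi(T)}\sum_{x\in T}\pi(x)\,\frac{1-\rho(x)f(x)h(x)}2 .$$

Put

$$\sigma^2=\sum_x\pi(x)^2,\qquad n_\pi=1/\sigma^2,\qquad \kappa=m\sigma .$$

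Here $n_\pi$ is the effective number of inputs, and it equals $n$ for uniform $\pi$. The error of random guessing fluctuates on the scale $\sigma$, so I measure error by the score

$$Z(f,h,L)=\frac{1-2E}{\sigma}=\frac1{\sigma\,\pi(T)}\sum_{x\in T}\pi(x)\rho(x)f(x)h(x).$$

A *test* is a 1-Lipschitz function $\varphi:\mathbb R\to[0,1]$. Two *gaps* measure how much $P(E\mid m)$ and $P(E\mid L)$ depend on the algorithm:

$$\Delta=\sup\big|\mathbb E_1\varphi(Z)-\mathbb E_2\varphi(Z)\big|,$$

$$\Delta^*=\sum_LP(L)\,\sup\big|\mathbb E_1[\varphi(Z)\mid L]-\mathbb E_2[\varphi(Z)\mid L]\big| .$$

Each supremum is over tests and over pairs of algorithms 1, 2. Dropping the Lipschitz condition gives the *total variation versions* of the gaps. Of these four numbers, $\Delta$ is the smallest and the total variation version of $\Delta^*$ is the largest. Tests determine distributions, so the conclusion of the uniform-prior theorem is precisely $\Delta^*=0$.

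Write the prior as

$$P(f)=p_0\,2^{-n}+\sum_{j=1}^Np_j\,\mathbf 1[f=f_j],$$

where the *weights* $p_0,\dots,p_N$ are non-negative and sum to 1. The targets $f_j$ need not be distinct. Every prior has this form. Let $J$ be the component from which $f$ is drawn, and define

$$W=n_\pi\,p_J\,\Lambda(f,L)\quad\text{if }J\ge1,\qquad W=0\quad\text{if }J=0 .$$

The product $y_if(x_i)$ records only whether the $i$-th label was flipped. Hence $\Lambda(f,L)$ is independent of $J$, and the distribution of $W$ does not depend on $f_1,\dots,f_N$. The event displayed in the introduction is $W>1$.

I will use three standard facts (Boucheron et al., 2013; for (c), Ledoux and Talagrand, 1991, theorem 4.12). The $\xi_j$ are independent fair signs, and $C$ denotes absolute constants.

(a) *Bounded differences.* Suppose a function $F$ of independent variables changes by at most $c_j$ when the $j$-th is changed, and let $v=\sum c_j^2/4$. Then $P(|F-\mathbb EF|\ge t)\le2e^{-t^2/2v}$. For $k$ such functions, $\mathbb E\max_i(F_i-\mathbb EF_i)\le\sqrt{2v\ln k}$.

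(b) *Symmetrization.* For independent bounded processes $U_j(t)$, we have $\mathbb E\sup_t|\sum_j(U_j(t)-\mathbb EU_j(t))|\le2\,\mathbb E\sup_t|\sum_j\xi_jU_j(t)|$.

(c) *Contraction.* If the $\varphi_j$ are 1-Lipschitz and vanish at 0, then $\mathbb E\sup_t|\sum_j\xi_j\varphi_j(t_j)|\le2\,\mathbb E\sup_t|\sum_j\xi_jt_j|$, where $t$ ranges over any bounded set of vectors.

## 3. Random targets

Fix the weights and draw the targets at random. The gaps are computed after the draw, so the algorithms know which targets were drawn.

**Theorem 1** *Fix any weights, sampling distribution and noise function, and let $0<\theta\le1$. Draw $f_1,\dots,f_N$ independently and uniformly. Then*

$$\Delta^*\le P(W>\theta)+r,$$

*where $r\ge0$ has mean at most $C\theta^{1/3}$ over the draw. If $\pi$ is uniform and $z$ is constant, the same holds for the total variation version of $\Delta^*$, with $r$ of mean at most $12\sqrt\theta$.*

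Proof: Fix $L$, and write $a_j=p_j\Lambda(f_j,L)$ and $Z_j(h)=Z(f_j,h,L)$. The function $\Lambda(f,L)$ depends only on the values of $f$ on $S$, while $Z(f,h,L)$ depends only on its values on $T$. For uniform $f$ these two sets of values are independent, and the product $fh$ is uniform on $T$ for every $h$. So the mean $u_\varphi$ of $\varphi(Z(f,h,L))$ does not depend on $h$, and the uniform component cancels from any difference between algorithms. Therefore

$$\Delta^*=\sum_LQ(L)\sup_{\varphi,h,h'}\Big|\sum_{j\ge1}a_j\big[\varphi(Z_j(h))-\varphi(Z_j(h'))\big]\Big| .$$

Call $j$ heavy if $a_j>\theta\sigma^2$, and light otherwise. Whatever the targets are, the heavy indices contribute at most

$$\sum_LQ(L)\sum_{j\text{ heavy}}a_j=P(W>\theta).$$

The light ones contribute at most

$$r=2\sum_LQ(L)\sup_{\varphi,h}\Big|\sum_{j\text{ light}}a_j\big[\varphi(Z_j(h))-u_\varphi\big]\Big| .$$

To bound the mean of the term for a given $L$, condition on the values of all the $f_j$ on $S$. This fixes the $a_j$ and leaves the values on $T$ independent and uniform. Put

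$$A=\sum_{j\ge1}a_j,\qquad B^2=\sum_{j\text{ light}}a_j^2\le\theta\sigma^2A .$$

By (b), $\mathbb Er\le4\sum_LQ(L)\,\mathbb EH_L$, where

$$H_L=\mathbb E_\xi\sup_{\varphi,h}\Big|\sum_{j\text{ light}}\xi_ja_j\varphi(Z_j(h))\Big| .$$

Also $\sum_LQ(L)A=\sum_{j\ge1}p_j\le1$, and hence $\sum_LQ(L)\sqrt A\le1$.

Suppose first that $\pi$ is uniform, $z$ is constant, and $\varphi$ is any function into $[0,1]$. Given $L$, the score lies in a fixed set of at most $n+1$ values. By convexity, the supremum is attained at a $\varphi$ equal to 0 or 1 on each of them. Counting $\varphi$, $h$ and the overall sign gives at most $2^{2n+2}$ sums. By (a), $H_L\le3B\sqrt n\le3\sqrt{\theta A}$. So $\mathbb Er\le12\sqrt\theta$.

In the general case, first fix a test $\varphi$. With sums over light $j$,

$$\mathbb E_\xi\sup_h\Big|\sum_j\xi_ja_jZ_j(h)\Big|\le\frac1{\sigma\pi(T)}\sum_{x\in T}\pi(x)\,\mathbb E_\xi\Big|\sum_j\xi_ja_jf_j(x)\Big|\le\frac B\sigma .$$

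Apply (c) to the maps $t\mapsto a_j[\varphi(t/a_j)-\varphi(0)]$, omitting any $j$ with $a_j=0$. This gives

$$\mathbb E_\xi\sup_h\Big|\sum_j\xi_ja_j\varphi(Z_j(h))\Big|\le B+\frac{2B}\sigma\le\frac{3B}\sigma .$$

The supremum here changes by at most $2a_j$ when $\xi_j$ is flipped. All scores lie in $[-1/\sigma,1/\sigma]$. For $0<\eta\le1$, piecewise linear approximation gives a set of at most $e^{C/(\sigma\eta)}$ tests that approximate every test to within $\eta$ on that interval. So by (a),

$$H_L\le\eta A+\frac{3B}\sigma+B\sqrt{\frac{2C}{\sigma\eta}}\le\eta A+3\sqrt{\theta A}+\sqrt{2C\theta A/\eta}.$$

Take $\eta=\theta^{1/3}$ and sum over $L$. QED.

If $p_0=1$ then $W=0$, and letting $\theta\to0$ gives $\Delta^*=0$ for every sampling distribution and noise function. This is the uniform-prior theorem.

The split into heavy and light terms is borrowed from the soft covering argument of information theory (Wyner, 1975; Han and Verdú, 1993). That argument would show that the training labels look uniformly random. Here one must instead control the unseen labels against all $2^n$ hypotheses at once, which produces the factor $n_\pi$. A similar threshold occurs for projections of Gaussian samples (Bickel et al., 2018).

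## 4. Arbitrary targets

One might hope to improve on theorem 1 by choosing the targets carefully, for instance as the words of an algebraic code. The next theorem limits every such choice.

**Theorem 2** *Suppose $m\max_x\pi(x)\le1/2$ and $|\rho(x)|\ge\rho_0>0$ for all $x$. Let $0<\delta<1$ and $s\ge1$, and put*

$$\ell=\ln(1/\delta),\qquad D=\Big(\frac{27s}{\delta\rho_0}\Big)^2,\qquad K=\ell+\kappa(2\kappa+\ell+3s),\qquad\Theta=De^K .$$

*If $n_\pi\ge D$, then for all weights, all targets and all $0<\theta\le\Theta$,*

$$\Delta\ge(1-\delta)\,\frac\theta\Theta\,\big[P(W\ge\theta)-2\delta\big]-4e^{-s^2/8}.$$

Proof: I construct an algorithm whose score often lies outside the range of chance. It computes $R=P(L)/Q(L)$. If $R$ is large, the training labels were predictable, and the algorithm reuses those predictions. If $R$ is small and $W$ is large, the target is on a short list, and the algorithm takes a random vote among the list.

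*Step 1: rounding.* The algorithm will produce a function $\bar h:X\to[-1,1]$ and output independent signs $h(x)$ with means $\bar h(x)$. Let $\bar Z=Z(f,\bar h,L)$. Since $\pi(T)\ge1/2$, changing $h(x)$ changes $Z$ by at most $4\pi(x)/\sigma$. By (a),

$$P(|Z-\bar Z|\ge s)\le2e^{-s^2/8}.$$

Let $\varphi$ equal 0 for $|Z|\le s$ and 1 for $|Z|\ge2s$, and be linear in between. Random guessing is the case $\bar h=0$, so it has $\mathbb E\varphi(Z)\le2e^{-s^2/8}$. It therefore suffices to arrange that

$$P(|\bar Z|\ge3s)\ge(1-\delta)\frac\theta\Theta\big[P(W\ge\theta)-2\delta\big].\tag{1}$$

*Step 2: the case $\ln R\ge K$.* Let $q_i(x)$ be the posterior mean of $f(x)$ given the first $i-1$ pairs. The algorithm takes

$$\bar h(x)=\frac{\rho(x)}m\sum_{i=1}^mq_i(x).$$

By the chain rule, $R=\prod_i(1+\rho(x_i)y_iq_i(x_i))$. Given $f$ and the first $i-1$ pairs, the $i$-th factor has mean $1+c_i\le e^{c_i}$, where

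$$c_i=\sum_x\pi(x)\rho(x)^2f(x)q_i(x).$$

Hence $\mathbb E[Re^{-\sum c_i}]\le1$. By Markov's inequality, outside an event of probability at most $\delta$,

$$\sum_ic_i\ge\ln R-\ell.\tag{2}$$

Next, $\pi(x)/\sigma\le1$, and $e^u\le1+2u$ on $[0,1]$. Since $\pi(S)\le\sum_i\pi(x_i)$, this gives $\mathbb Ee^{\pi(S)/\sigma}\le(1+2\sigma)^m\le e^{2\kappa}$. So outside another event of probability at most $\delta$,

$$\pi(S)\le\sigma(2\kappa+\ell).\tag{3}$$

Both probability bounds are unconditional. When (2), (3) and $\ln R\ge K$ all hold,

$$\sum_{x\in T}\pi(x)\rho(x)f(x)\bar h(x)\ge\frac1m\sum_ic_i-\pi(S)\ge\frac{K-\ell}m-\sigma(2\kappa+\ell)=3s\sigma .$$

Therefore $\bar Z\ge3s$.

*Step 3: the case $\ln R<K$.* Call $j\ge1$ a suspect if $P(J=j\mid L)\ge\theta\sigma^2e^{-K}$. Since $P(J=j\mid L)=p_j\Lambda(f_j,L)/R$, the true index is a suspect whenever $W\ge\theta$.

There are at most $e^K/(\theta\sigma^2)$ suspects. The algorithm keeps each one independently with probability $\theta/\Theta$, so the expected number kept is at most $M=n_\pi/D$. By hypothesis $M\ge1$. It then draws independent $g_j$, uniform on $[-1,1]$, and takes

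$$G=\frac1{\sqrt M}\sum_{j\text{ kept}}g_jf_j,\qquad\bar h(x)=\operatorname{sign}(\rho(x))\,\psi(G(x)),\qquad\psi(u)=\frac u{1+|u|}.$$

Condition on $L$, on $J=j$ for a suspect $j$, and on $j$ being kept. Let $G_j$ be $G$ without its $j$-th term, and let

$$\Gamma=\frac1{\pi(T)}\sum_{x\in T}\pi(x)|G_j(x)| .$$

Then $\Gamma$ is independent of $g_j$. We have $\mathbb EG_j(x)^2\le1$ for each $x$, so $\mathbb E\Gamma^2\le1$ and $\mathbb E(2+\Gamma)^2\le9$.

Now $\psi'(u)=(1+|u|)^{-2}$, $f_j^2=1$ and $|G|\le1+|G_j|$. Jensen's inequality therefore gives, for all $g_j\in[-1,1]$,

$$\frac{\partial\bar Z}{\partial g_j}=\frac1{\sigma\sqrt M\,\pi(T)}\sum_{x\in T}\frac{\pi(x)|\rho(x)|}{(1+|G(x)|)^2}\ge\frac{\rho_0\sqrt D}{(2+\Gamma)^2}.$$

So with the other variables fixed, the $g_j$ for which $|\bar Z|<3s$ form an interval of length at most $6s(2+\Gamma)^2/(\rho_0\sqrt D)$. Since $g_j$ has density 1/2, the probability that $|\bar Z|<3s$ is at most $27s/(\rho_0\sqrt D)=\delta$.

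*Step 4: combining the cases.* Fix $J$, $f$ and $L$ satisfying $W\ge\theta$, (2) and (3). In either case, $|\bar Z|\ge3s$ with probability at least $(1-\delta)\theta/\Theta$ over the algorithm's choices. Such triples have total probability at least $P(W\ge\theta)-2\delta$. This proves (1). QED.

Step 2 adapts two known devices: the chain rule analysis of Haussler et al. (1994), and the averaging of successive Bayes predictions (Barron, 1987).

The algorithm does not differ from random guessing merely by doing badly. In step 2, $\bar Z$ is positive, and in step 3 it is symmetrically distributed. So at least half of the probability guaranteed by (1) lies on the side of low error.

Theorems 1 and 2 together identify the weights for which the uniform-prior theorem survives.

**Corollary 2.1** *Consider a sequence of problems and weights with $n_\pi\to\infty$, $n_\pi\ge4m^2$, and $|\rho|\ge\rho_0$ for a fixed $\rho_0>0$. The following are equivalent:*

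*i) the targets can be chosen so that $\Delta\to0$;*

*ii) for independent uniform targets, $\Delta^*\to0$ in probability;*

*iii) $W\to0$ in probability.*

Proof: Theorem 1 shows that (iii) implies (ii), and (ii) implies (i). Suppose (iii) fails. Then there are $\theta\in(0,1]$ and $\delta>0$ with $P(W\ge\theta)\ge3\delta$ along a subsequence. We have $m\max\pi\le\kappa\le1/2$, so $\Theta\le C's^2e^{3s/2}$, where $C'$ depends only on $\delta$ and $\rho_0$. For each fixed $s$, theorem 2 eventually applies along the subsequence and gives

$$\Delta\ge\frac{(1-\delta)\,\delta\,\theta}{C's^2e^{3s/2}}-4e^{-s^2/8}.$$

For large $s$ the right side is a positive constant, so (i) fails. QED.

With noise, the two theorems also give the value of the gap. For a constant noise level $0<z<1/2$, put

$$I=\ln2+z\ln z+(1-z)\ln(1-z),\qquad V=z(1-z)\ln^2\frac{1-z}z .$$

Let $\Phi$ be the standard normal distribution function.

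**Corollary 2.2** *Let $0<z<1/2$ be constant, $m\ge2$ and $m\max\pi\le1/2$. For any weights, the minimum of $\Delta$ over all choices of targets is*

$$\sum_{j\ge1}p_j\,\Phi\!\left(\frac{mI+\ln n_\pi-\ln(1/p_j)}{\sqrt{mV}}\right)+O\!\left(\frac{(1+\kappa)(\kappa+\ln m)}{\sqrt m}\right).$$

*The implied constant depends only on $z$. The same formula holds for $\Delta^*$ and, when $\pi$ is uniform, for both total variation versions.*

Proof: The variable $\ln\Lambda$ is independent of $J$ and is a sum of $m$ i.i.d. terms of mean $I$ and variance $V$. By the Berry-Esseen theorem, $P(W>\theta)$ and $P(W\ge\theta)$ differ from the displayed sum by $O((1+|\ln\theta|)/\sqrt m)$.

For the upper bound, use theorem 1 with $\theta=m^{-3/2}$. For the lower bound, use theorem 2 with $\delta=m^{-1/2}$, $s=2\sqrt{\ln m}$ and $\theta=\Theta$. Then $\ln\Theta=O((1+\kappa)(\kappa+\ln m))$.

If the hypothesis $n_\pi\ge D$ fails, then $n_\pi=O(m\ln m)$. In that case $\kappa^2/\sqrt m$ is bounded below and the claim is trivial. QED.

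**Corollary 2.3** *Fix $0<\varepsilon<1$ and a constant noise level $z$, and suppose $n_\pi\ge4m^2$. Let $N(\varepsilon)$ be the smallest support size of a prior with $\Delta\le\varepsilon$.*

*i) If $0<z<1/2$, then as $m\to\infty$,*

$$\ln N(\varepsilon)=mI+\ln n_\pi+\sqrt{mV}\,\Phi^{-1}(1-\varepsilon)+O(\ln m).$$

*ii) If $z=0$ and $n_\pi$ is large enough in terms of $\varepsilon$, then $N(\varepsilon)/(2^mn_\pi)$ lies between two positive constants depending only on $\varepsilon$.*

Proof: Take $p_0=0$. Among $N$ weights, those smaller than $\gamma/N$ have total at most $\gamma$.

For (i), take $\gamma=1/m$. The sum in corollary 2.2 is then always at least

$$\Phi\!\left(\frac{mI+\ln(n_\pi/N)}{\sqrt{mV}}\right)-O\!\left(\frac{\ln m}{\sqrt m}\right),$$

and equal weights attain the first term. Solving for $\ln N$ gives the claim.

For (ii), $W=2^mn_\pi p_J$. With equal weights and $N\ge2^mn_\pi/\theta$, we have $P(W>\theta)=0$, so theorem 1 gives the upper bound. For the lower bound, choose $\delta$ small and $s$ large, so that

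$$(1-\delta)(1-3\delta)-4e^{-s^2/8}>\varepsilon .$$

Since $\kappa\le1/2$, $\Theta$ is bounded in terms of $\varepsilon$. If $N\le\delta2^mn_\pi/\Theta$, then taking $\gamma=\delta$ gives $P(W\ge\Theta)\ge1-\delta$. Theorem 2 then gives $\Delta>\varepsilon$. QED.

The terms $mI$ and $\sqrt{mV}\,\Phi^{-1}(1-\varepsilon)$ also appear in the second-order theory of channel resolvability (Watanabe and Hayashi, 2014). That theory does not supply the converse here, because a small gap constrains only the errors on unseen inputs. Steps 2 and 3 provide the link.

These results bear on the appeal to simplicity. For uniform $\pi$ and no noise, $\lceil144\cdot2^mn/\varepsilon^2\rceil$ targets suffice, even in total variation. For fixed rational $\varepsilon$, a suitable list can be found by exhaustive search, so each of its members has a description of $m+O(\log n)$ bits. Thus every target can be highly compressible while all algorithms, including those that prune or cross-validate, have nearly the same distribution of error.

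## 5. Variations

For uniform $\pi$, the error term in corollary 2.2 vanishes when $m\to\infty$ and $m=o(n^{2/3})$. The limitation arises because $\Lambda$ counts a repeated input as fresh information. A change of reference measure removes it.

**Theorem 3** *Let $\pi$ be uniform, $z<1/2$ constant and $m\le n/2$. Redefine $Q(L)$ as the probability of $L$ under the uniform prior, and redefine $\Lambda=P(L\mid f)/Q(L)$ and $W$ accordingly. Then theorem 1 still holds, and theorem 2 holds with $\rho_0=\rho$ and*

$$K=\ell+\kappa\big(2\sqrt\ell+3s/\rho\big).$$

Proof: Condition on the partition of $\{1,\dots,m\}$ into groups sharing an input. The distinct inputs $x_1,\dots,x_{m'}$ are then a uniform sample without replacement.

The labels of group $i$ have likelihood $Q_i\,(1+\beta_if(x_i))$. Here $Q_i$ is their probability under the uniform prior, and $\beta_i\in[-1,1]$ is an odd function of them. So $\Lambda=\prod_i(1+\beta_if(x_i))$ still involves $f$ only on $S$, and its distribution is the same for every $f$. Only step 2 of theorem 2 needs to be redone.

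Let $q_i$ be the posterior mean of $f$ given the earlier groups, so that $R=\prod_i(1+\beta_iq_i(x_i))$. Under $Q_i$, the variable $\beta_i$ has mean 0 and a second moment $b_i\in[0,1]$ that depends only on the size of the group. So given $f$, $x_i$ and the earlier groups, its mean is $b_if(x_i)$.

Given $f$ and the earlier groups, the $i$-th factor of $R$ therefore has mean $1+b_ic_i$, where $c_i$ is now the average of $fq_i$ over $X\setminus\{x_1,\dots,x_{i-1}\}$. As before, $\sum b_ic_i\ge\ln R-\ell$ except with probability $\delta$.

Let $c_i'$ be the average of $fq_i$ over $T$. Under the same conditioning, $T$ is a uniformly random subset of $X\setminus\{x_1,\dots,x_{i-1}\}$, of a fixed size that is at least $n/2$. Exponential moments of a sample sum without replacement are at most those with replacement (Hoeffding, 1963, theorem 4). Hence

$$\mathbb Ee^{\lambda(c_i-c_i')}\le e^{\lambda^2/n}\quad\text{for all real }\lambda .$$

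By convexity, the same bound holds for $m^{-1}\sum b_i(c_i-c_i')$. That quantity is therefore at most $2\sqrt{\ell/n}$, except with probability $\delta$.

When $\ln R\ge K$, take $\bar h=m^{-1}\sum b_iq_i$. Outside the two exceptional events,

$$\bar Z=\frac{\rho\sqrt n}m\sum_ib_ic_i'\ge\rho\Big(\frac{K-\ell}\kappa-2\sqrt\ell\Big)=3s .$$

This is what step 4 requires. QED.

**Corollary 3.1** *Let $\pi$ be uniform and fix $0<z<1/2$. Suppose $m\to\infty$ and $m/n\to0$. Then, uniformly in the weights, the minimum over targets of each of the four gaps is $P(W>1)+o(1)$, with $W$ as in theorem 3.*

Proof: Fix $\theta\le1$, $\delta$ and $s$. The interval $[\ln\theta,\ln\Theta]$ has length $O(1+m/\sqrt n)=o(\sqrt m)$.

The expected number of examples whose input is repeated is at most $m^2/n=o(m)$. So with probability tending to 1, at least $m/2$ inputs occur exactly once. Given the partition, these contribute non-constant i.i.d. terms to $\ln\Lambda$, independent of $J$ and of the other terms. By the Berry-Esseen theorem, $P(\theta\le W\le\Theta)\to0$.

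Apply the upper bound of theorem 3 at $\theta$ and the lower bound at $\Theta$. Then let $\theta,\delta\to0$ and $s\to\infty$. QED.

Theorem 1 fixes $\pi$ and $z$ in advance and averages over $L$. The uniform prior works for all of them at once, and so does a prior of the size found in corollary 2.3(ii).

**Theorem 4** *Let $0<\varepsilon<1$, and put equal weights on $N\ge C2^mn/\varepsilon^2$ independent uniform targets. With probability at least $1-e^{-n}$,*

$$\big|P_1(E\le t\mid L)-P_2(E\le t\mid L)\big|\le\varepsilon$$

*simultaneously for all sampling distributions, noise functions, training sets of positive probability, thresholds $t$, and pairs of algorithms.*

Proof: A cell consists of the targets taking specified values on a set $S$ of at most $m$ inputs. There are at most $3^n$ cells. For large $C$, the Chernoff bound shows that a given cell receives at least $N/2^{m+1}$ of the draws, except with probability $e^{-3n}$. Off $S$, those draws are independent and uniform.

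For $k$ independent samples and a class of sets of VC dimension $v$, all empirical frequencies are within $C'\sqrt{(v+u)/k}$ of the true probabilities, except with probability $e^{-u}$, where $C'$ is absolute (Talagrand, 1994). Half-spaces have VC dimension at most $n+1$. Take $u=3n$ and a union bound over cells. Except with probability $2\cdot3^ne^{-3n}\le e^{-n}$, every cell gives every half-space in the coordinates off $S$ a frequency within $\varepsilon/2$ of its uniform measure.

The likelihood is constant on each cell over the inputs of $L$, so the posterior is a mixture of those cells' empirical distributions. The event $E\le t$ is a half-space whose uniform measure does not depend on $h$. QED.

For fixed $\varepsilon<1/2$ and large $n\ge4m^2$, the order $2^mn$ in theorem 4 is optimal. The test used in theorem 2 is an average of indicators of events $|Z|>t$, so under the conclusion of theorem 4 it separates algorithms by at most $2\varepsilon<1$. The proof of corollary 2.3(ii) then applies.

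Some questions remain open. The results give the least gap compatible with given weights, and a particular choice of targets can have a much larger one. I have not determined the dependence on $\varepsilon$ in corollary 2.3(ii), or the coefficient of $\ln m$ in corollary 2.3(i). Nor have I treated more than two outputs.

## Notes

1. Take uniform $\pi$, no noise and $1\le m<n$, and suppose $P(E\mid m)$ is the same for all algorithms. Comparing algorithms that differ at a single $L$ shows that $P(E=0\mid L,h)$ does not depend on $h$. So the posterior is uniform on $T$. Let $L$ consist of $m$ copies of one pair. Then, given $f(x)$, the other values of $f$ are uniform. The same statement for a second input shows that $f(x)$ is itself uniform, and so the prior is uniform.

2. Every randomized algorithm is a mixture of deterministic ones. The gaps are therefore unchanged if, as in Wolpert (1993), one considers only deterministic algorithms.
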